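# Experimental Design with Confounded Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization presupposes a device that shares no cause with the outcomes under study. We determine how much is lost when there is no such device. The investigator can force treatments, but must choose them from an unlimited supply of binary variables, or "coins," whose order is known. Each coin may depend on all the potential outcomes and on earlier coins, with conditional odds between $1/\Gamma$ and $\Gamma$. The coins affect outcomes only through the experiment.

Consider any design problem with fixed potential outcomes, and let $R$ be its minimax error probability under true randomization. We prove that with such coins the minimax error probability lies between $R^\kappa$ and $CR^\kappa$, where $\kappa=\log_2(1+1/\Gamma)$ and $C$ depends only on $\Gamma$. In particular, average effects on bounded outcomes remain estimable at the root-$n$ rate for every finite $\Gamma$.

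We then suppose that a known partial order restricts which coins can influence which. The loss in the exponent is bounded above and below by decaying exponentials in one parameter of the order, its eventual concurrency. For $\Gamma>1$, such knowledge fully substitutes for randomization if and only if this parameter is infinite.

---

An investigator who assigns patients by the parity of their birth dates, or plots by cards from a poorly shuffled deck, controls the treatments but has not randomized them. Whatever decided the assignment may share causes with the outcome. The usual remedy is a better device. But the claim that a device shares no cause with the outcome is itself a causal hypothesis, and Fisher's (1935) tests, Rubin's (1978) argument for randomization and the minimax theory of design (Wu, 1981; Kandiros, Harshaw and Sävje, 2026) all take it for granted. Sensitivity analysis (Rosenbaum, 1987) weakens it by letting hidden causes distort each unit's odds of treatment by a bounded factor. The resulting confidence intervals no longer shrink to a point.

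Spirtes, Glymour, Scheines, Meek, Fienberg and Slate (1992) put the hypothesis in graphical terms. To randomize is to select by a variable disconnected from the system under study, and a common cause of treatment and outcome almost always makes the law relating them unobservable. They also remark that causal knowledge about the selecting variable might take the place of randomization. Their remark raises two questions: (i) what can an experiment establish if *every* variable available for selection is confounded, and (ii) what causal knowledge about those variables makes up the difference?

Our aim is to answer both questions under a quantitative form of the positivity assumption in that paper. We show first that a suitable design turns bounded confounding from a source of inconsistency into a loss of efficiency, and we find the exact exponent of the loss. We then determine how the loss depends on the ancestor relations among the selecting variables.

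Some of the tools come from the theory of weak random sources. Santha and Vazirani (1986) showed that no nearly fair bit can be computed from one sequence of the coins considered here. Vazirani (1987) and Chor and Goldreich (1988) showed that two independent sequences suffice. Algorithms can manage with one sequence by running many times (Vazirani and Vazirani, 1985), but a unit can be treated only once.

The closest result to our first answer is that of Doron, Moshkovitz, Oh and Zuckerman (2023), improved by Goodman, Li and Zuckerman (2024). They convert one sequence into a string that is close to having full min-entropy up to an additive constant. That implies a qualitative form of Theorem 2 below, sufficient for root-$n$ intervals at a fixed level. To our knowledge the sharp exponent and the characterization for arbitrary partial orders are new, as are the consequences drawn for experimental design.

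## 2. Rubin's Framework and Confounded Assignment

Let each of $n$ units have fixed potential outcomes $y_i(0),y_i(1)\in[0,1]$. We wish to estimate

$$\tau=\frac1n\sum_i\bigl(y_i(1)-y_i(0)\bigr).$$

A *coin* is a variable with values $\pm1$ that the investigator can read. Its distribution may depend on the potential outcomes.

Suppose first that each unit is assigned by its own coin, and fix $q>1/2$. In one population $y_i(0)=y_i(1)$ is a fair bit, and the unit is treated with probability $q$ if the bit is 1 and $1-q$ otherwise. In another population the coins are fair, and $y_i(1),y_i(0)$ are bits with means $q$ and $1-q$. With independent units, the data have the same distribution in both cases. Yet $\tau$ is zero in the first and close to $2q-1$ in the second. No analysis can repair this design.

Now take $m=\lceil\log_2 n\rceil$ coins and label the units by distinct subsets $S_i$ of $\{1,\dots,m\}$. Treat unit $i$ when $s_i=\prod_{j\in S_i}x_j$ is positive.

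Table 1

| $x_1$ | $x_2$ | $s_1$ | $s_2$ | $s_3$ | $s_4$ |
|---|---|---|---|---|---|
| + | + | + | + | + | + |
| − | + | + | − | + | − |
| + | − | + | + | − | − |
| − | − | + | − | − | + |

If $Y_i$ is the observed outcome, the estimator $\hat\tau=(2/n)\sum_i s_iY_i$ satisfies

$$\hat\tau-\tau=\frac1n\sum_i s_i\bigl(y_i(1)+y_i(0)\bigr).\tag{1}$$

By Parseval's identity, the *sum* of the squared errors over all $2^m$ rows of the table is at most 8. Hidden causes may favor the bad rows, but there are few bad rows to favor. This already characterizes consistency.

**Theorem 1:** Let $\mathcal K$ be a nonempty set of distributions for an infinite sequence of coins, any of which may accompany any population. Let $\gamma_m$ be the supremum over $\mathcal K$ of the probability of any single value of the first $m$ coins. Let $L_n$ be the minimax mean squared error for $\tau$ over designs and estimators that read finitely many coins. Then

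$$\tfrac14\lim_m\gamma_m\le L_n\le 8\gamma_{\lceil\log_2n\rceil}.$$

Hence $L_n\to0$ if and only if $\gamma_m\to0$.

The upper bound has just been proved. For the lower bound, fix a value of the $m$ coins that the design reads, with probability arbitrarily close to $\gamma_m$. Set the outcomes observed under that assignment to zero. Two extreme choices of the unobserved outcomes give values of $\tau$ that differ by 1, so the estimate misses one of them by at least $1/2$.

The upper bound is an instance of the connection between sampling and randomness extraction (Zuckerman, 1997). The design is inefficient, however, and serves only one estimator. We want the best that can be done in any problem.

## 3. Graphical Models for the Coins

Let $U$ denote the population, including all potential outcomes and all hidden background causes. Let $G$ be a known directed acyclic graph on a countably infinite set of coins. Each coin counts as its own ancestor and descendant, and has finitely many ancestors. A set is *ancestral* if it contains the ancestors of its members. A *causal ordering* lists the coins with ancestors first.

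A *plan* is a deterministic protocol. It says which units to sample, how to treat them, possibly in response to earlier results, and what to conclude from the data. We assume three conditions.

**Manipulation Condition:** The plan selected by the coins is carried out. The coins do not affect $U$, and they affect the data only through the choice of plan.

**Markov Condition:** Given $U=u$, the distribution of any finite ancestral set of coins is $\prod_v P_u(x_v\mid x_{\mathrm{an}(v)\setminus\{v\}})$.

**Positivity Condition:** Each factor lies in $[1-q,q]$, where $q=\Gamma/(1+\Gamma)$ and $1\le\Gamma<\infty$.

A distribution of this form is *admissible*. Any admissible distribution may accompany any value of $U$. We write

$$\delta=2q-1,\qquad \kappa=\log_2(1/q)=\log_2(1+1/\Gamma).$$

A coin may depend on all its proper ancestors, so $G$ asserts only that certain coins have no influence on others, direct or indirect. If $G$ is a single infinite chain, it asserts nothing beyond the order of the coins.

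A *design problem* consists of a set $\Omega$ of plans and, for each possible population $u$, the set $B_u\subseteq\Omega$ of plans that reach a wrong conclusion about $u$. Define

$$R=\inf_Q\ \sup_u Q(B_u),\qquad R_G=\inf_F\ \sup_u\ \sup_P P(F\in B_u).$$

Here $Q$ ranges over finitely supported distributions on $\Omega$, $F$ over maps from finitely many coins to $\Omega$, and $P$ over admissible distributions. Thus $R$ is the minimax error probability under true randomization, and $R_G$ is its counterpart with confounded coins. Independent fair coins are admissible, so $R_G\ge R$. The definition covers sample surveys, blocked and sequential trials, and experiments with interference among units.

## 4. Sampling and Assignment without Causal Knowledge

For a chain with $\Gamma>1$, the theorem of Santha and Vazirani prevents us from reproducing even one fair toss. Nevertheless, all the guarantees of a randomized design can be retained at once, in weakened form.

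**Theorem 2:** There is a continuous function $C(\Gamma)$, with $C(1)=1$, for which the following holds. Let $Q$ be a distribution on a finite set $\Omega$, let $\Gamma_0\ge1$, and let $\varepsilon>0$. There are an integer $m$ and a map $F$ from the first $m$ coins of a causal ordering to $\Omega$ such that

$$P(F\in B)\le(1+\varepsilon)\,C(\Gamma)\,Q(B)^{\kappa(\Gamma)}$$

for every $B\subseteq\Omega$, every $\Gamma\in[1,\Gamma_0]$, and every distribution $P$ admissible for $\Gamma$.

The constant does not depend on the size of the experiment. If the coins happen to be fair, the original guarantees hold up to the factor $1+\varepsilon$. The exponent cannot be improved, even by tailoring the design and analysis to a particular problem.

**Theorem 3:** For every design problem and every $G$, $R_G\le C(\Gamma)R^\kappa$. If $G$ is a chain, then

$$R^\kappa\le R_G\le C(\Gamma)R^\kappa.$$

The proofs of these and the remaining theorems are in the Appendix.

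Suppose, for example, that the best randomized design on $n$ units errs with probability $\exp\{-(I+o(1))n\}$, where $I>0$. With a chain of confounded coins, the best error probability is $\exp\{-(\kappa I+o(1))n\}$. The confounding is therefore offset asymptotically by multiplying the sample size by $1/\kappa$, and by no smaller factor. For $\Gamma=2$ the factor is about 1.71.

## 5. Prediction and Experimental Design

### 5.1 Estimation

Let $Q$ treat each unit independently with probability $1/2$. Hoeffding's inequality applied to (1) gives $Q(|\hat\tau-\tau|>t)\le2\exp(-nt^2/8)$. Apply Theorem 2 with $\Gamma_0=n$ and $\varepsilon=1$. Whenever $n\ge\Gamma$,

$$P(|\hat\tau-\tau|>t)\le4C\exp(-\kappa nt^2/8),\qquad E(\hat\tau-\tau)^2\le\frac{32C}{\kappa n}.$$

Neither the design nor the estimator requires knowledge of $\Gamma$.

The assignment has not become ignorable. By Lemma 1 of the Appendix, hidden causes acting on a chain can still raise any chosen unit's probability of treatment from about $1/2$ to about $q$. The design prevents them from doing so for many units at once.

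### 5.2 Tests and Sensitivity

If $\pi$ is a valid randomization $p$-value under $Q$, then $\min\{1,(1+\varepsilon)C\pi^\kappa\}$ is valid under the design of Theorem 2. If $\pi\to0$ in $Q$-probability along a sequence of alternatives, the same theorem shows that $\pi\to0$ under confounded assignment.

Every such test therefore remains consistent after correction for any fixed finite $\Gamma$. The analogue of Rosenbaum's (2004) design sensitivity, the degree of hidden bias beyond which large samples stop helping, is infinite for these designs.

### 5.3 Computation

Theorem 2 is proved by a probabilistic existence argument. At the cost of an additive error, it need only be applied to a table of fixed size.

**Theorem 4:** Fix $\Gamma$ and $\varepsilon>0$, and let $Q$ be uniform on $\{0,1\}^n$. There is a map $F$, reading $O(n)$ coins and computable in time polynomial in $n$, such that

$$P(F\in B)\le C(\Gamma)Q(B)^\kappa+\varepsilon$$

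for all $B$ and all admissible $P$.

## 6. Causal Knowledge as a Substitute for Randomization

For each coin $v$, let $a_v$ be the number of its ancestors. Let $b_v$ be one plus the number of its non-descendants, possibly infinite. The integers in $[a_v,b_v]$ are the positions that $v$ can occupy in a causal ordering.

The *concurrency* of $G$ is the supremum, over positions $t$, of the number of coins that can occupy position $t$. The *eventual concurrency* is the least concurrency of a graph $G-X$ obtained by deleting a finite ancestral set $X$. Each of these quantities is finite if and only if the other is.

A chain has eventual concurrency 1. If coins come in rounds of $k$, with no influence within a round and unrestricted influence on later rounds, it is $k$. For two unconnected infinite chains it is infinite, although no three coins are pairwise unconnected.

**Theorem 5:** Let $\Gamma>1$ and let $G$ have eventual concurrency $w$.

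(i) If $w$ is infinite, then $R_G=R$ for every design problem.

(ii) If $w$ is finite, then $R_G>R$ for every design problem with $0<R<1$. Moreover, every design problem satisfies

$$a\,R^{\,1-(\delta/2)^{2w}}\ \le\ R_G\ \le\ A\,R^{\,1-2^{-cw}},$$

where $a>0$ depends only on $G$, and $A,c>0$ depend only on $\Gamma$.

For fixed $\Gamma$, then, the fraction of the error exponent lost to confounding is $2^{-\Theta(w)}$. Whether knowledge of the causal order can replace randomization does not depend on the inference problem, or on how large $\Gamma>1$ is. It depends only on whether the concurrency is bounded. The classical results for one sequence and for two independent sequences lie at the two ends of this scale.

## 7. Conclusion

A randomizing device is both unpredictable and independent of the outcomes. Theorems 1 and 3 show that unpredictability alone suffices for consistent inference, and that uniform positivity preserves error exponents up to a constant factor. Theorem 5 shows that the rest can be recovered from causal separation of the coins *from one another*, even when none is separated from the outcomes.

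The results have definite limits. They require control of the assignment, and do nothing for an observational study in which each unit chooses its own treatment. They also do not remove the difficulty with which Spirtes et al. close, that a real intervention may only add one more cause of the treatment. In that case they recover what a randomized encouragement would have established.

The lower bounds allow a coin to depend on all its ancestors. If one also knows that some influences are entirely mediated by other coins, the upper bounds still hold, but we do not claim the lower bounds. Finally, our constant $C$ is crude, and the exact exponent for finite concurrency greater than one remains open.

## Appendix

All events below depend on finitely many coins. The *fair probability* of an event is its probability under independent fair coins.

A distribution admissible for $G$ is also admissible for the chain given by any causal ordering. For a chain, the largest admissible expectation of a function of $m$ coins is found by backward induction. Put the values of the function at the leaves of a binary tree, and give a node whose children have values $a,b$ the value

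$$\varphi(a,b)=q\max(a,b)+(1-q)\min(a,b)=\frac{a+b}2+\frac\delta2|a-b|.$$

The largest expectation is the value at the root.

The first lemma is of a kind familiar from work on imperfect coins (compare Dodis, 2001).

**Lemma 1:** For a chain, an event of fair probability $p$ has probability at least $p^\kappa$ under some admissible distribution.

Proof. Assume $\Gamma>1$, since the other case is trivial. By induction on the depth of the tree, it suffices to show that $\varphi(a^\kappa,b^\kappa)\ge((a+b)/2)^\kappa$ for $a\ge b\ge0$. Since $2^{-\kappa}=q$, this says that

$$g(t)=q+(1-q)t^\kappa-q(1+t)^\kappa$$

is nonnegative on $[0,1]$. We have $g(0)=g(1)=0$. The derivative has the sign of $(1-q)/q-(t/(1+t))^{1-\kappa}$, which decreases in $t$. So $g$ first rises and then falls. Q.E.D.

Define $r\ge3$ by $q^r=(1-q)/4$, and put

$$\rho=\frac{1+q}2,\qquad C(\Gamma)=1+\frac{2\delta r}{1-\rho^{1/r}}.$$

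**Lemma 2:** Let $Z_0$ be a bounded random variable. Let $Z_{j+1}$ be distributed as $\varphi(Z_j,Z_j')$, where a prime denotes an independent copy, and put $D_j=\|Z_j-Z_j'\|_r$. Then $D_{j+1}\le\rho^{1/r}D_j$. Consequently $Z_m-EZ_m\to0$ in probability, and for $m\ge j$,

$$EZ_m\le EZ_j+\frac{\delta D_j}{2(1-\rho^{1/r})}.$$

Proof. The function $\varphi$ is a maximum of two linear forms, so

$$\varphi(X,Y)-\varphi(X',Y')\le\varphi(X-X',Y-Y').$$

Take $X,Y,X',Y'$ to be independent copies of $Z_j$. The two differences on the right are independent and symmetric. Condition on their absolute values, and call these $a\ge b$.

Of the four equally likely choices of signs, one makes the right side $qa+(1-q)b$, two make it at most $qa$, and one makes it at most zero. By convexity, the sum of the $r$th powers of the positive parts is at most

$$qa^r+(1-q)b^r+2q^ra^r\le(q+2q^r)(a^r+b^r)=\rho(a^r+b^r).$$

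Since $Z_{j+1}-Z'_{j+1}$ is symmetric,

$$D_{j+1}^r=2E(Z_{j+1}-Z'_{j+1})_+^r\le\tfrac\rho2E(a^r+b^r)=\rho D_j^r.$$

The remaining claims follow from $\|Z_m-EZ_m\|_r\le D_m$ and $EZ_{i+1}-EZ_i\le\delta D_i/2$. Q.E.D.

**Proof of Theorem 2.** Draw the $2^m$ values of $F$ independently from $Q$. Sets of $Q$-probability zero are never hit. Fix $\Gamma$ and a set $B$ with $\alpha=Q(B)>0$. For a chain, the largest admissible probability of $F\in B$ is distributed as $Z_m$ in Lemma 2, with $Z_0$ Bernoulli of mean $\alpha$.

Put $j=\lfloor\log_2(1/\alpha)\rfloor$. Each leaf of a tree of depth $j$ has admissible probability at most $q^j$. Hence $Z_j\le q^jN$, where $N$ is binomial with parameters $2^j$ and $\alpha$. It follows that

$$EZ_j\le(2q)^j\alpha\le\alpha^\kappa.$$

Since $EN\le1$, we have $Ee^N\le e^{e-1}$. The inequality $x^r\le(r/e)^re^x$ then gives $\|N\|_r\le r$. Also $q^j\le2\alpha^\kappa$, so $D_j\le4r\alpha^\kappa$. Lemma 2 now yields

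$$EZ_m\le C(\Gamma)\alpha^\kappa\qquad(m\ge j).$$

Thus, with probability tending to one, $Z_m\le\sqrt{1+\varepsilon}\,C(\Gamma)\alpha^\kappa$.

There are finitely many sets $B$, and each bound $C(\Gamma)\alpha^{\kappa(\Gamma)}$ is positive and continuous in $\Gamma$. Choose a finite grid in $[1,\Gamma_0]$, containing $\Gamma_0$, such that rounding $\Gamma$ up to the grid increases every bound by a factor of at most $\sqrt{1+\varepsilon}$. For large $m$, some $F$ satisfies the preceding inequality for all $B$ at all grid points. Rounding $\Gamma$ up only enlarges the class of admissible distributions, so this $F$ proves the theorem. Q.E.D.

**Proof of Theorem 3.** For the upper bound, apply Theorem 2 to a nearly optimal $Q$ and let $\varepsilon\to0$. For the lower bound, take any $F$. Its distribution under fair coins is one of the distributions in the definition of $R$. So the fair probabilities of the events $F\in B_u$ have supremum at least $R$. Apply Lemma 1 to these events. Q.E.D.

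**Proof of Theorem 4.** We use the block composition of Nisan and Zuckerman (1996) and the following case of the extractor theorem of Guruswami, Umans and Vadhan (2009). For $\ell\ge2k$ there is a polynomial time map

$$H:\{0,1\}^\ell\times\{0,1\}^d\to\{0,1\}^k,\qquad d=O(\log\ell),$$

whose output is within $1/k$ of uniform in total variation whenever its first argument has no value of probability above $2^{-2k}$ and its second is independent and uniform.

Take $\ell=\lceil3k/\kappa\rceil$ and fix $B\subseteq\{0,1\}^k$. Call $x$ *bad* if the density of $B_x=\{s:H(x,s)\in B\}$ exceeds the density of $B$ by more than $1/k$. There are fewer than $2^{2k}$ bad strings, for otherwise the uniform distribution on them would contradict the extractor property. Whatever the earlier coins show, the next $\ell$ coins therefore form a bad string with probability at most $2^{2k}q^\ell\le2^{-k}$.

After reading these coins, it remains to choose a string $s$ of length $d$, with $B_x$ in place of $B$. Start with $k=n$ and repeat this reduction until the length is at most a constant $k_0$. Take $k_0$ large enough that each step at least halves the length. The steps read $O(n)$ coins in all. The increases in density sum to at most $2/k_0$, as do the probabilities of bad strings.

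Choose the last string from fresh coins, using one of finitely many fixed tables supplied by Theorem 2 with slack $1/k_0$. Then

$$P(F\in B)\le(1+1/k_0)\,C\,\bigl(Q(B)+2/k_0\bigr)^\kappa+2/k_0.$$

For large $k_0$ this is at most $CQ(B)^\kappa+\varepsilon$. Q.E.D.

We turn to general graphs. The difficulty in extending Lemma 1 is that a coin cannot respond to all the coins listed before it. The next proof lets it respond instead to their biases, which can be fixed in advance.

**Lemma 3:** If $G$ has concurrency at most $w<\infty$, an event $B$ of fair probability $p$ has probability at least $p^{1-\eta}$ under some admissible distribution, where $\eta=(\delta/2)^{2w}$.

Proof. Assume $0<p<1$. Work in a finite ancestral set on which $B$ depends, and leave all other coins fair. List the coins by nondecreasing $a_v$, which puts ancestors first.

Divide the coins preceding $v$ into the set $N(v)$ of those $z$ with $b_z\ge a_v$, and the set $K(v)$ of the rest. Three facts follow.

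(a) Every member of $K(v)$ is an ancestor of $v$. Indeed, if $z$ is not an ancestor of $v$, then no ancestor of $v$ is a descendant of $z$, and so $b_z\ge a_v+1$.

(b) The sets $K(v)$ increase along the list.

(c) $|N(v)|\le w-1$, since $v$ and all members of $N(v)$ can occupy position $a_v$.

By (c), we can color the coins with $w$ colors so that no member of $N(v)$ has the color of $v$.

*Step 1: an inequality for fair coins.* Let $f$ be the indicator of $B$. Under fair coins, define

$$M_v=E[f\mid\text{coins before }v],\qquad d_v=E[fx_v\mid\text{coins before }v],\qquad m_v=E[f\mid x_{K(v)}].$$

Add a final index at which $M$ and $m$ both equal $f$. Then $M$ is a martingale with increments $x_vd_v$. By (b), $m$ is a martingale in a smaller filtration. Both start at $p$. We claim that

$$\sum_vE\,\frac{d_v^2}{m_v}\ \ge\ p\ln\frac1p.\tag{2}$$

Here $d_v=0$ whenever $m_v=0$, and the ratio is then read as zero.

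Let $m_v^*$ be the running maximum of $m$. For $p<\lambda<1$, let $\sigma$ be the first index with $m_\sigma\ge\lambda$, or the final index if there is none. It is a stopping time in both filtrations. The variable $m_\sigma$ has mean $p$ and is either zero or at least $\lambda$. Orthogonality of martingale increments and Jensen's inequality give

$$\sum_vE\bigl[d_v^2\,\mathbf 1(m_v^*<\lambda)\bigr]=EM_\sigma^2-p^2\ \ge\ Em_\sigma^2-p^2\ \ge\ \lambda p-p^2.$$

Integrating against $d\lambda/\lambda^2$ over $(p,1)$, we obtain

$$\sum_vE\Bigl[d_v^2\Bigl(\frac1{m_v^*}-1\Bigr)\Bigr]\ \ge\ p\ln\frac1p-p(1-p).$$

Now $\sum_vEd_v^2=p(1-p)$ and $m_v\le m_v^*$, so (2) follows. Choose a color class $J$ that contributes at least $1/w$ of the sum in (2).

*Step 2: noisy copies.* For each $z\notin J$ introduce a fair sign $\xi_z$, and give $x_z$ conditional mean $\delta\xi_z$. Let these pairs be independent, and let the coins in $J$ be fair and independent of everything else. Call the joint distribution $P_0$. Its marginal on the coins is fair.

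For $v\in J$, the set $N(v)$ is disjoint from $J$. So we may define

$$W_v=E_0[f\mid x_{K(v)},\xi_{N(v)}],\qquad h_v=E_0[fx_v\mid x_{K(v)},\xi_{N(v)}].$$

Under this conditioning the coins in $N(v)$ have density $\prod_z(1+\delta\xi_zx_z)\le2^{w-1}$ relative to fair coins. The coins from $v$ onward remain fair. Hence $W_v\le2^{w-1}m_v$.

Expand $d_v$ in the coins of $N(v)$. We obtain

$$d_v=\sum_{S\subseteq N(v)}g_S(x_{K(v)})\prod_{z\in S}x_z,\qquad h_v=\sum_{S\subseteq N(v)}\delta^{|S|}g_S(x_{K(v)})\prod_{z\in S}\xi_z.$$

By Parseval's identity, $E_0[h_v^2\mid x_{K(v)}]\ge\delta^{2(w-1)}E[d_v^2\mid x_{K(v)}]$. Therefore

$$\sum_{v\in J}E_0\frac{h_v^2}{W_v}\ \ge\ \Bigl(\frac{\delta^2}2\Bigr)^{w-1}\frac pw\ln\frac1p.\tag{3}$$

*Step 3: biasing the coins in $J$.* Put $t_v=h_v/W_v\in[-1,1]$, with $t_v=0$ if $W_v=0$. Form $P_1$ from $P_0$ by giving each $v\in J$ conditional mean $\delta t_v$. By (a), $P_1$ is admissible conditionally on each value of $\xi$. Its density relative to $P_0$ is $\prod_{v\in J}(1+\delta t_vx_v)$.

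Let $\nu=P_0(\,\cdot\mid B)$. Under $\nu$, the conditional mean of $x_v$ given $x_{K(v)}$ and $\xi_{N(v)}$ is $t_v$. For a sign $x$ with mean $t$, concavity and Pinsker's inequality give

$$E\ln(1+\delta tx)\ge\delta\,E\ln(1+tx)\ge\delta t^2/2.$$

By Jensen's inequality and (3),

$$\ln\frac{P_1(B)}p\ \ge\ \frac\delta2\sum_{v\in J}E_\nu t_v^2=\frac\delta{2p}\sum_{v\in J}E_0\frac{h_v^2}{W_v}\ \ge\ \frac{(\delta^2/2)^w}{w}\ln\frac1p\ \ge\ \eta\ln\frac1p.$$

Some value of $\xi$ gives $B$ conditional probability at least $P_1(B)$. Q.E.D.

Write $z\preceq v$ if $z$ is an ancestor of $v$. A set of coins is *convex* if it contains every coin lying between two of its members in this order.

**Lemma 4:** Let $G$ have concurrency at least $w$, where $w$ is a positive integer, and let $0<\beta\le1/3$. There is a finite convex set $T$ of one of two kinds:

(i) $T$ is the disjoint union of sets of sizes $k$ and $k-1$, where $k\ge\beta^3w$, with no ancestor relation between the two sets;

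(ii) $w/6\le|T|\le w$, and each member of $T$ has at most $2\beta w$ ancestors in $T$.

Proof. Choose a position $t$ that at least $w$ coins can occupy. These coins form a convex set, because $a_v$ and $b_v$ are both nondecreasing in the order. Choose $w$ of them forming a set $S$ closed under taking ancestors within that set. Then $S$ is convex.

Suppose that for some $y\preceq v$ in $S$ the interval $I=\{z:y\preceq z\preceq v\}$ has size $k\ge\beta^3w$. The coin $y$ has at least $t-1$ non-descendants. At most $a_v-k\le t-k$ of them are ancestors of $v$. So at least $k-1$ coins are neither descendants of $y$ nor ancestors of $v$. The set of all such coins is convex, and none of them is comparable with a member of $I$. Take $k-1$ of them, closed under taking ancestors within that set. Together with $I$ they give (i).

Otherwise there are fewer than $\beta^3w^3$ triples $y\preceq z\preceq v$ in $S$. Hence fewer than $\beta w$ members of $S$ have both at least $\beta w$ ancestors and at least $\beta w$ descendants in $S$.

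Consider the members with fewer than $\beta w$ ancestors in $S$, and the members with fewer than $\beta w$ descendants in $S$. Both sets are convex, and one of them, say $S'$, has size at least $w/3$. In either case $S'$ contains fewer than $\beta w|S'|$ pairs $z\preceq v$. So at least half its members have at most $2\beta w$ ancestors in $S'$. These members are closed under taking ancestors within $S'$, and they give (ii). Q.E.D.

**Lemma 5:** There are $c'>0$ and $w_0$, depending only on $\Gamma$, such that for every integer $w\ge w_0$ the following holds. If $G$ has concurrency at least $w$, some $\pm1$-valued function $g$ of finitely many coins satisfies $|E_Pg|\le2^{-c'w}$ for every admissible $P$.

Proof. Apply Lemma 4 with $\beta=\kappa/24$. By convexity, the ancestors of $T$ outside $T$ form an ancestral set. Given their values, the distribution of $T$ is the product of its own Markov factors.

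We show that every such distribution is a mixture of members of a fixed family of $M$ distributions, each with all point probabilities at most $\gamma$, where $\gamma\ln(4M)$ is exponentially small in $w$.

In case (i) the two parts of $T$ are conditionally independent. Each has point probabilities at most $1/K$, where $K=\lfloor q^{-(k-1)}\rfloor$. As in Chor and Goldreich (1988), each is therefore a mixture of uniform distributions on sets of size $K$, since these are the extreme points under that constraint. Taking products gives $M\le2^{2kK}$ and $\gamma=K^{-2}$. So $\gamma\ln(4M)=O(k/K)$, with $k\ge\beta^3w$.

In case (ii) the distribution is determined by at most $w2^{2\beta w}$ conditional probabilities, and is affine in each. It is therefore a mixture of distributions in which each of them equals $q$ or $1-q$. Thus $\log_2M\le w2^{\kappa w/12}$, and we may take $\gamma=2^{-\kappa w/6}$.

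Choose the values of $g$ on $\{\pm1\}^T$ to be independent fair signs. For each member $\mu$ of the family, Hoeffding's inequality bounds the probability that $|E_\mu g|>s$ by $2\exp(-s^2/(2\gamma))$. By a union bound, some $g$ has

$$|E_\mu g|\le\sqrt{2\gamma\ln(4M)}$$

for all $M$ members. The bound passes to mixtures. Q.E.D.

**Proof of Theorem 5.** *Finiteness.* Delete an ancestral set $X$ of size $m$. For each remaining coin, $b_v$ falls by $m$ and $a_v$ does not rise. A remaining coin that could occupy position $t$ can therefore occupy some position in $[t-m,t]$. So if $G-X$ has concurrency $w$, then $G$ has concurrency at most $m+(m+1)w$. Concurrency and eventual concurrency are thus finite together.

*Lower bounds.* Let $w$ be finite. Applying Lemma 3 to $G$ itself, as Lemma 1 was applied in Theorem 3, gives $R_G\ge R^{1-\eta'}$ for some $\eta'>0$. Hence $R_G>R$ when $0<R<1$.

Next choose $X$ so that $G-X$ has concurrency $w$. An event of fair probability $p$ has conditional fair probability at least $p$ for some value of $X$. Apply Lemma 3 in $G-X$ to that section of the event. Use the resulting distribution on $G-X$, with independent fair coins on $X$. This is admissible for $G$, and it gives the event probability at least $2^{-|X|}p^{1-(\delta/2)^{2w}}$. The lower bound in (ii) follows with $a=2^{-|X|}$.

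*Upper bounds.* Enlarge $w_0$ so that $c'w_0\ge2$. Let $k$ be an integer with $w_0\le k\le w$, and start with $X_0=\emptyset$. Given a finite ancestral set $X_i$, apply Lemma 5 to $G-X_i$, which has concurrency at least $k$, to obtain a sign $g_{i+1}$. Let $X_{i+1}$ consist of $X_i$ and the ancestors of the coins that $g_{i+1}$ reads.

Given the values on $X_i$, the remaining coins have a distribution admissible for $G-X_i$. Hence

$$|E[g_{i+1}\mid g_1,\dots,g_i]|\le\delta_k:=2^{-c'k}.$$

The signs $g_i$ thus form a chain of coins with parameter $\Gamma_k=(1+\delta_k)/(1-\delta_k)$. By Theorem 3,

$$R_G\le C(\Gamma_k)\,R^{\,1-\log_2(1+\delta_k)}.$$

If $w$ is infinite, let $k\to\infty$. Since $C$ is continuous and $C(1)=1$, we obtain $R_G\le R$, which proves (i).

If $w_0\le w<\infty$, take $k=w$. The constants $C(\Gamma_k)$ are bounded, and $\log_2(1+\delta_w)\le2\delta_w\le2^{-c'w/2}$. If $w<w_0$, use Theorem 3 directly. Choosing $0<c\le c'/2$ small enough that $1-\kappa\le2^{-cw_0}$ covers both cases and gives the upper bound in (ii). Q.E.D.
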